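\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\pf}{\noindent{\it Proof. }}
\newcommand{\eop}{\hfill$\Box$\medskip}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Maj}{Maj}

\title{\bf The Unstable Majority in Opinion Dynamics\\ with Social Biases: A Sharp Count}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Qin, Li, Qi, Buchhorn and Shi conjectured that the majority of the interior equilibria of the biased assimilation model are unstable. We prove the conjecture and find exactly how narrow this majority can be. On every strongly connected network with positive biases, the number $S$ of stable interior equilibria is finite and even, the number $U$ of unstable ones is odd or infinite, and $U\ge S+3$ whenever $S>0$. Conversely, for every common bias in $(0,1)$, each pair of integers allowed by these conditions is attained on a connected regular undirected graph with unit weights. The proportion of stable interior equilibria can therefore come arbitrarily close to one half. The lower bound uses the fact that the stable interior equilibria and the two extreme consensus states form an ortholattice. For every common bias in $(0,1)$, all finite ortholattices arise on directed networks. In contrast, we construct one that arises on no undirected network, whatever the positive weights and biases.
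\end{abstract}

\section{Introduction}

\subsection{Background}

In the DeGroot model \cite{degroot}, individuals repeatedly average the opinions around them, and a well-connected society ends in agreement. Dandekar, Goel and Lee \cite{dgl} added biased assimilation, the tendency to give more weight to evidence that supports one's present view. For two symmetric communities with opposite initial opinions, they showed that a moderate bias can lead to lasting disagreement in the interior of the opinion space.

Chen et al.\ \cite{chen} computed the interior equilibria of this model on complete, star and cycle graphs for various values of the bias. All of these turned out to be unstable, and they conjectured that in general the majority of the interior equilibria are unstable \cite[Section 3.2]{chen}. Xia et al.\ \cite{xia} then analyzed the extreme consensus, neutral and polarized states on strongly connected networks, and Wang et al.\ \cite{wang} extended the model to signed networks. To our knowledge the conjecture has remained open.

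Multistability itself is familiar in cooperative networks. Weakly coupling $m$ bistable groups gives $2^m$ stable equilibria (see, e.g., \cite{boudourides}). However, such a product has about $3^m$ equilibria in all, which suggests that the stable proportion might vanish as the number of equilibria grows. Avram \cite{avram} obtains arbitrarily many stable equilibria in a given network by designing the response function, without excluding further equilibria. In our problem the response is dictated by the model, and every equilibrium has to be counted.

\subsection{The Model}

A \emph{network} is a strongly connected directed graph without loops on $\mathrm V=\{1,\dots,n\}$, $n\ge2$. Node $i$ listens to the nodes $j\in\mathrm N_i$ with weights $w_{ij}>0$. It has a self-confidence $w_{ii}\ge0$ and a bias $b_i>0$. The network is \emph{undirected} if the neighbor relation and the weights are symmetric. With $d_i=\sum_{j\in\mathrm N_i}w_{ij}$ and $s_i=\sum_{j\in\mathrm N_i}w_{ij}x_j$, one time step replaces each opinion $x_i$ by
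\begin{equation}\label{sys}
x_i^+=\frac{w_{ii}x_i+x_i^{b_i}s_i}{w_{ii}+x_i^{b_i}s_i+(1-x_i)^{b_i}(d_i-s_i)} .
\end{equation}

An equilibrium is \emph{interior} if it lies in $(0,1)^n$. As in \cite{chen}, \emph{stable} means Lyapunov stable and \emph{unstable} means not stable. A fixed point of a map is \emph{nondegenerate} if $1$ is not an eigenvalue of the Jacobian there. We write $S$ and $U$ for the numbers of stable and unstable interior equilibria. Continua of equilibria do occur \cite{chen}, so we assume neither finiteness nor nondegeneracy.

\subsection{Contributions}

Our main result determines all finite pairs $(S,U)$ that can occur. Section \ref{sec:majority} proves that $S$ is finite and that $U\ge S+3$ whenever $S>0$, which settles the conjecture. Section \ref{sec:counts} shows that parity is the only other restriction, for each fixed bias in $(0,1)$ and within the unweighted undirected setting of \cite{chen}. The construction splits a chosen mirror pair of stable equilibria without creating equilibria anywhere else, and it can be repeated indefinitely. Section \ref{sec:order} asks whether the order structure behind the lower bound can be strengthened. It cannot for directed networks, but it can for undirected ones. Section \ref{sec:conclusions} concludes.

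The tools of Section \ref{sec:majority} come from the theory of monotone maps: lattices of fixed points \cite{tarski}, index arguments in order intervals \cite{amann}, the existence of stable points in such intervals \cite{dancer,hirsch88}, and the use of analyticity to exclude ordered arcs of equilibria \cite{hirsch,jiang}. Index sums also bound the number of stable states in other network models \cite{morrison}. We prove the versions that we need.

\medskip
\noindent{\bf Notation}. Vectors are compared componentwise, and $y\ll z$ means $y_i<z_i$ for all $i$. We write $[y,z]$ for the box between $y$ and $z$, and $\min,\max$ for the componentwise operations. The all-ones vector is $\one$, and $\rho$ is the spectral radius. An \emph{ortholattice} is a lattice with distinct least and greatest elements and an order-reversing involution $a\mapsto a'$ such that $a\wedge a'$ is the least element. Isomorphisms respect the involution. A pair $u<v$ is a \emph{covering pair} if no element lies strictly between $u$ and $v$.

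\section{The Unstable Majority}\label{sec:majority}

\subsection{Main Results}

\begin{theorem}\label{thm:majority}
On every network, $S$ is finite and even, $U$ is odd or infinite, and
\[
U\ge S+3\qquad\text{whenever } S>0 .
\]
In particular, $U>S$ always holds.
\end{theorem}

Let $\cL$ consist of the stable interior equilibria and the two extreme consensus states. We order $\cL$ componentwise and give it the involution $x\mapsto\one-x$.

\begin{proposition}\label{prop:lattice}
On every network, $\cL$ is a finite ortholattice. If $S>0$, then $U$ is larger than the number of covering pairs of $\cL$.
\end{proposition}

\subsection{Key Lemmas}

From now on we use the coordinates $y=2x-\one$. The centroid becomes $0$, the extreme consensus states become $\pm\one$, and the involution becomes $y\mapsto-y$. Let $F$ be the map (\ref{sys}) in these coordinates. Put $P_{ij}=w_{ij}/d_i$ for $j\in\mathrm N_i$ and $P_{ij}=0$ otherwise, and let
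\[
\psi_i(s)=\tanh\big((1-b_i)\artanh s\big),\qquad \psi(y)=(\psi_i(y_i))_{i\in\mathrm V}.
\]

\begin{lemma}\label{lem:basic}
On $(-1,1)^n$ the map $F$ is analytic and odd, its Jacobian is nonnegative and irreducible, and
\begin{equation}\label{eq:F}
F(y)-y=\Lambda(y)\big(Py-\psi(y)\big)
\end{equation}
for a positive diagonal matrix $\Lambda(y)$. If $b_i\ge1$ for some $i$, then $S=0$.
\end{lemma}

\pf The identity
\[
\frac{x_i^+}{1-x_i^+}=\frac{w_{ii}x_i+x_i^{b_i}s_i}{w_{ii}(1-x_i)+(1-x_i)^{b_i}(d_i-s_i)}
\]
shows that $F$ is odd and that $\partial x_i^+/\partial x_j>0$ for $j\in\mathrm N_i\cup\{i\}$. As in \cite[Lemma 1]{chen}, multiplying $x_i^+-x_i$ by the denominator of (\ref{sys}) gives
\[
d_i\Big[x_i^{b_i}(1-x_i)+x_i(1-x_i)^{b_i}\Big]\left(\frac{s_i}{d_i}-\frac{x_i^{1-b_i}}{x_i^{1-b_i}+(1-x_i)^{1-b_i}}\right).
\]
The last factor is $((Py)_i-\psi_i(y_i))/2$, which proves (\ref{eq:F}). If $b_i\ge1$, then $\psi_i'\le0$, so $(DF)_{ii}\ge1$ at every interior equilibrium. Irreducibility then gives $\rho(DF)>1$, and the equilibrium is unstable. \eop

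Since $F$ is odd, $0$ is an equilibrium and the others come in pairs $\pm e$ of the same stability. Theorem \ref{thm:majority} and Proposition \ref{prop:lattice} thus hold if some $b_i\ge1$. We assume henceforth that all $b_i<1$.

Put $\gamma_i=1/(1-b_i)>1$. The inverse of $\psi_i$ is $\varphi_i(s)=\tanh(\gamma_i\artanh s)$, and we extend it by $\varphi_i(s)=\pm1$ for $\pm s\ge1$. On $(-1,1)$,
\begin{equation}\label{eq:phi}
\varphi_i'(s)=\gamma_i\,\frac{1-\varphi_i(s)^2}{1-s^2}\in(0,\gamma_i],
\end{equation}
and this tends to $0$ as $|s|\to1$. Hence
\[
\Phi(y)=\big(\varphi_i((Py)_i)\big)_{i\in\mathrm V}
\]
is an odd, order-preserving $C^1$ map of $\mathbb R^n$ into $[-1,1]^n$, with $D\Phi(\pm\one)=0$.

If two fixed points $u\le v$ of $\Phi$ agree at node $i$, they agree on $\mathrm N_i$. By strong connectivity,
\begin{equation}\label{eq:strong}
u\le v,\ u\ne v\quad\Longrightarrow\quad u\ll v\qquad\text{for fixed points }u,v .
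\end{equation}
So the fixed points of $\Phi$ are $\pm\one$ and the interior equilibria.

For a fixed point $e$, write $r(e)=\rho(D\Phi(e))$. If $e$ is interior, (\ref{eq:F}) gives
\[
I-DF(e)=\Lambda(e)\diag(\psi_i'(e_i))\,\big(I-D\Phi(e)\big).
\]
Thus nondegeneracy means the same for $F$ and $\Phi$. Applying this identity to the Perron vector of $D\Phi(e)$ shows that $\rho(DF(e))-1$ and $r(e)-1$ have the same sign.

Call $y$ a \emph{subsolution} if $\Phi(y)\gg y$ and a \emph{supersolution} if $\Phi(y)\ll y$. In the open cube, these conditions are unchanged if $\Phi$ is replaced by $F$. A \emph{trap} is a box $[\alpha,\omega]$ with $\alpha\ll\omega$, where $\alpha$ is a subsolution and $\omega$ is a supersolution. Since $\Phi$ maps a trap into its interior, $I-\Phi$ has Brouwer degree $1$ on it.

\begin{lemma}\label{lem:types}
Through each fixed point $e$ of $\Phi$ one can choose a short $C^1$ curve $y_e(t)$, with $y_e(0)=e$ and $y_e'\gg0$, so that the following hold.
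\begin{itemize}
\item[(i)] Each of the halves $t<0$ and $t>0$ consists entirely of subsolutions or entirely of supersolutions. We call $e$ a \emph{sink} if the lower half consists of subsolutions and the upper half of supersolutions, a \emph{separator} in the opposite case, and \emph{one-sided} otherwise.
\item[(ii)] Sinks and one-sided points have $r(e)\le1$, are isolated fixed points, and are finite in number. Their fixed point indices are $1$ and $0$, respectively.
\item[(iii)] The sinks are exactly the elements of $\cL$, and $0$ is a separator.
\end{itemize}
\end{lemma}

\pf Let $v\gg0$ be an eigenvector of $D\Phi(e)$ for $r(e)$, taking $v=\one$ if $e=\pm\one$. If $r(e)\ne1$, put $y_e(t)=e+tv$. Then $e$ is a sink if $r(e)<1$ and a separator if $r(e)>1$. In particular $\pm\one$ are sinks, and $0$ is a separator because the row sums of $D\Phi(0)$ are $\gamma_i>1$.

If $r(e)=1$, let $\ell$ be the left Perron vector with $\ell^\top v=1$. The eigenvalue $1$ is simple. By the implicit function theorem, the solutions near $(e,0)$ of
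\[
\Phi(y)-y=gv,\qquad \ell^\top(y-e)=t
\]
form an analytic curve $(y_e(t),g(t))$ with $y_e'(0)=v$.

We claim that such an $e$ is isolated. The non-isolated fixed points with $r=1$ form a compact set. If it is nonempty, choose $e$ in it with the largest coordinate sum. The zeros of $g$ accumulate at $0$, so $g\equiv0$. Then every $y_e(t)$ is fixed, and $D\Phi(y_e(t))y_e'(t)=y_e'(t)\gg0$ gives $r(y_e(t))=1$. For $t>0$ this contradicts the choice of $e$.

The compact set of fixed points with $r\le1$ therefore consists of isolated points and is finite. When $r(e)=1$, the function $g$ is not identically zero, so it has a constant sign on each side of $0$. This proves (i). A sink has arbitrarily small traps around it, so its index is $1$. At a one-sided point, say with $g\ge0$, the equation $\Phi(y)-y=-\varepsilon v$ has no nearby solution for small $\varepsilon>0$, so the index is $0$. This proves (ii).

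The small traps around an interior sink are invariant under $F$, so the sink is stable. A point with $r>1$ is unstable by linearization. Finally, let $r(e)=1$ and suppose that $e$ is not a sink. Arbitrarily close to $e$ there is a subsolution above it or a supersolution below it. The $F$-orbit of that point moves monotonically away from $e$. It must leave a fixed closed neighborhood containing no other equilibrium, since otherwise it would converge to one. Hence $e$ is unstable. \eop

For each sink $u$, fix a trap $[\alpha_u,\omega_u]$ around $u$ that contains no other fixed point. The orbits of its two corners converge to $u$. For every fixed point $e$ we thus have
\begin{equation}\label{eq:corner}
\alpha_u\le e\ \Longrightarrow\ u\le e,\qquad\quad e\le\omega_u\ \Longrightarrow\ e\le u .
\end{equation}

\begin{lemma}\label{lem:trap}
Every trap contains a sink.
\end{lemma}

\pf Let $B$ be the set of fixed points in the trap whose lower half-curve consists of subsolutions. It is finite by Lemma \ref{lem:types}. The orbit of any subsolution $\alpha$ in the trap increases to a fixed point $e\gg\alpha$. We have $e\in B$, because a supersolution $y$ with $\alpha\le y\ll e$ would bound that orbit. So $B$ has a maximal element. Its upper half-curve cannot consist of subsolutions, since the same argument would then produce a larger element of $B$. \eop

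\subsection{Proofs of Statements}

\subsubsection{Proof of Proposition \ref{prop:lattice}}

\noindent Step 1. Let $u,\tilde u\in\cL$, and let $v_1,\dots,v_k$ be all their common upper bounds in $\cL$. A maximum of subsolutions is a subsolution, and a minimum of supersolutions is a supersolution. So $[\max(\alpha_u,\alpha_{\tilde u}),\min_j\omega_{v_j}]$ is a trap. It contains a sink, which by (\ref{eq:corner}) is the least upper bound of $u$ and $\tilde u$. By symmetry greatest lower bounds exist too, and $\cL$ is a finite lattice.

Let $e\le0$ be a sink. Then $e\ll0$ by (\ref{eq:strong}). Its largest coordinate satisfies $e_i\le\varphi_i(e_i)$, whereas $\varphi_i(s)<s$ on $(-1,0)$. Hence $e=-\one$. This is the polarization effect of \cite[Theorem 1]{chen}. Since $u\wedge(-u)\le0$, the lattice is an ortholattice.

\noindent Step 2. Let $u<v$ be a covering pair. By (\ref{eq:corner}), the fixed points in the trap $[\alpha_u,\omega_v]$ lie in $[u,v]$, so the only sinks among them are $u$ and $v$. If none were a separator, they would be finite in number with index sum $2$. As the degree is $1$, there is a separator $e$ with $u\ll e\ll v$.

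Suppose that also $\tilde u\ll e\ll\tilde v$ for a covering pair $\tilde u<\tilde v$. For small $t<0$, the box $[\max(\alpha_u,\alpha_{\tilde u}),y_e(t)]$ is a trap. It contains a sink $z$ with $u,\tilde u\le z\ll e$. The covering property gives $u=z=\tilde u$. Symmetrically $v=\tilde v$. Different covering pairs therefore give different unstable interior equilibria.

The only sinks comparable with $0$ are $\pm\one$, and they do not form a covering pair when $S>0$. So $0$ is one more unstable equilibrium. \eop

\subsubsection{Proof of Theorem \ref{thm:majority}}

Finiteness follows from Lemma \ref{lem:types}. The parity claims hold because $F$ is odd and $0$ is unstable. Let $S>0$, and consider the graph on the $S+2$ elements of $\cL$ whose edges are the covering pairs. Each interior sink has a neighbor above it and a neighbor below it. If $u$ is an interior sink, then $-\one$ has a neighbor in $[-\one,u]$ and a neighbor in $[-\one,-u]$. These differ because $u\wedge(-u)=-\one$. The same applies to $\one$. All degrees are thus at least $2$, and there are at least $S+2$ edges. Proposition \ref{prop:lattice} gives $U\ge S+3$. \eop

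\section{The Attainable Counts}\label{sec:counts}

We now show that Theorem \ref{thm:majority} cannot be improved. By Lemma \ref{lem:basic}, stable interior equilibria require biases below one. In this section we make the following assumption.

\begin{assumption}\label{ass}
Numbers $b\in(0,1)$ and $w\ge0$ are given, and $b_i=b$, $w_{ii}=w$ for all $i$.
\end{assumption}

\subsection{Main Result}

\begin{theorem}\label{thm:counts}
Let Assumption \ref{ass} hold. For nonnegative integers $S$ and $U$, the following are equivalent.
\begin{itemize}
\item[(i)] $S$ is even, $U$ is odd, and either $S=0$ or $U\ge S+3$.
\item[(ii)] Some network has exactly $S$ stable and $U$ unstable interior equilibria.
\item[(iii)] Some connected regular undirected graph with unit weights has exactly $S$ stable and $U$ unstable interior equilibria, all of them nondegenerate.
\end{itemize}
If (i) holds and $S>0$, the pair is also attained by a weighted undirected network with $U-1$ nodes.
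\end{theorem}

In particular, for every $k\ge1$ there is a graph on which $2k$ of the $4k+3$ interior equilibria are exponentially stable. The word ``majority'' in the conjecture cannot be replaced by any fixed proportion above one half, even for graphs with very many equilibria. With weights, $2k+2$ nodes suffice. We do not estimate the size of the unweighted graphs.

\subsection{Key Lemmas}

The construction starts from two leading groups in stable disagreement. We attach a light group of followers whose input from the leaders cancels at this state. The cohesion of the followers is tuned so that their response has infinite slope at zero input. Their weak feedback then splits the stable state in two. The input also cancels at the centroid, but there the leaders respond with the opposite sign and no equilibrium is created.

Write $\beta=1-b$ and $\gamma=1/\beta$, and drop the indices of $\psi_i$ and $\varphi_i$. We have $\psi'(\tanh t)=\beta\cosh^2t/\cosh^2(\beta t)$, which increases strictly with $|t|$. So $\psi$ is strictly convex on $[0,1]$, and $\psi'(z)>\beta$ for $z\ne0$. The even function
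\begin{equation}\label{eq:chi}
\chi(z)=\frac{\psi(z)}{z}-\beta=\frac{\beta(1-\beta^2)}{3}z^2+O(z^4)
\end{equation}
is analytic on $(-1,1)$, continuous on $[-1,1]$, and positive for $z\ne0$.

A \emph{pattern} is a nonzero, symmetric, nonnegative, irreducible $m\times m$ matrix $M$, with row sums $D_i$. Its indices stand for groups, and its diagonal records the links within a group. Put
\[
\Phi_M(y)_i=\varphi\big((My)_i/D_i\big).
\]
A pattern is \emph{nondegenerate} if all fixed points of $\Phi_M$ are, in which case they are finite in number. We call a nondegenerate fixed point stable or unstable according as the spectral radius of its nonnegative Jacobian is below or above $1$. The \emph{type} $(S,U)$ of $M$ counts the stable and unstable fixed points other than $\pm\one$.

As in (\ref{eq:strong}), these fixed points are interior. They are the zeros in $(-1,1)^m$ of
\[
G(y)=\diag(D_i)\psi(y)-My .
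\]
Its Jacobian $H(y)=\diag(D_i\psi'(y_i))-M$ is symmetric, and at a fixed point $e$ it equals $\diag(D_i\psi'(e_i))(I-D\Phi_M(e))$. Hence $e$ is nondegenerate exactly when $H(e)$ is invertible, and stable exactly when $H(e)$ is positive definite.

We use the following \emph{persistence} property, which follows from compactness and the implicit function theorem. Perturb an order-preserving $C^1$ map $\mathbb R^m\to[-1,1]^m$ within this class, by an amount that is $C^1$-small near the cube. Then every new fixed point is near an old one. Near a nondegenerate old fixed point there is exactly one new fixed point, which is nondegenerate and has the same stability.

To attach followers, take a probability vector $a\in\mathbb R^m$ and numbers $\lambda_i\ge0$, $p\in(0,1)$ and $c>0$. Form the pattern
\[
M_c=\begin{pmatrix}M+c\diag(a_i\lambda_i)&ca\\ ca^\top&cp/(1-p)\end{pmatrix}.
\]
Its fixed points $(y,z)\in[-1,1]^m\times[-1,1]$ are the solutions of
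\begin{align}
G(y)+cR(y)&=cz\,a,\qquad\text{where } R_i(y)=a_i\big[(1+\lambda_i)\psi(y_i)-\lambda_iy_i\big],\label{eq:lead}\\
\psi(z)-pz&=(1-p)\,a^\top y .\label{eq:follow}
\end{align}
As $c\to0$, the map $\Phi_{M_c}$ converges in $C^1$ on compact sets to
\[
\Phi^0(y,z)=\Big(\Phi_M(y),\ \varphi\big(pz+(1-p)a^\top y\big)\Big),
\]
whose Jacobian is block triangular.

Suppose that $p=\beta$ and that $e$ is a nondegenerate fixed point of $\Phi_M$ with $a^\top e\ne0$. The function $\psi(z)-\beta z$ increases strictly from $-b$ to $b$ on $[-1,1]$. So (\ref{eq:follow}) with $y=e$ has exactly one solution $z$, and $z\ne0$. The last diagonal entry of $D\Phi^0(e,z)$ is $\beta/\psi'(z)<1$, or $0$ if $|z|=1$. We record the conclusion:
\begin{equation}\label{eq:passive}
\text{$\Phi^0$ has exactly one fixed point over $e$, nondegenerate and with the stability of $e$.}
\end{equation}

\begin{lemma}\label{lem:add}
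If there is a nondegenerate pattern of size $m$ and type $(S,U)$, then there is one of size $m+1$ and type $(S,U+2)$.
\end{lemma}

\pf Take $\lambda_i=0$, and choose $a$ with $a^\top e\ne0$ for each of the finitely many fixed points $e\ne0$. By persistence for the scalar equation, (\ref{eq:passive}) still holds at all these points when $p$ is slightly larger than $\beta$. Over $e=0$, equation (\ref{eq:follow}) reads $\psi(z)=pz$. By strict convexity it has exactly three solutions, all simple. They give three nondegenerate fixed points of $\Phi^0$, which are unstable because $\rho(D\Phi_M(0))=\gamma>1$. Now take $c$ small and use persistence. \eop

\begin{definition}
A nondegenerate pattern of size at least $2$ is \emph{splittable} if
\begin{itemize}
\item[(a)] the leading $2\times2$ block of $H(0)$ is negative definite, and the complementary principal block is positive definite or empty;
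\item[(b)] there is a stable fixed point $u$ with $u_1>0>u_2$ such that $0$ and $\pm u$ are the only fixed points $e$ with $(e_1,e_2)\in\mathbb R\,(u_1,u_2)$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:split}
If there is a splittable pattern of size $m$ and type $(S,U)$, then there is one of size $m+1$ and type $(S+2,U+2)$.
\end{lemma}

\pf Step 1. We choose the parameters
\[
p=\beta,\qquad a=\frac{(-u_2,u_1,0,\dots,0)^\top}{u_1-u_2},\qquad \lambda_i=\frac{\psi(u_i)}{u_i-\psi(u_i)}>0\quad(i=1,2),
\]
and $\lambda_i=0$ for $i>2$. Then $a^\top e=0$ and $R(e)=0$ for $e\in\{0,\pm u\}$. By (b), $a^\top e\ne0$ at every other fixed point.

For small $c$, each fixed point $(y,z)$ of $\Phi_{M_c}$ has $y$ near a fixed point $e$ of $\Phi_M$. If $e\notin\{0,\pm u\}$, then (\ref{eq:passive}) and persistence give exactly one such point. It is nondegenerate and has the stability of $e$.

\noindent Step 2. Let $e\in\{0,\pm u\}$. Since $H(e)$ is invertible, the equation $G(y)+cR(y)=\tau a$ has a unique solution $y=Y(c,\tau)$ near $e$, analytic for small $(c,\tau)$. As $R(e)=0$, we have $Y(c,0)=e$. Therefore
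\[
a^\top Y(c,\tau)=\tau\,\kappa(c,\tau),\qquad \kappa(0,0)=a^\top H(e)^{-1}a,
\]
with $\kappa$ analytic. In (\ref{eq:lead}) we have $\tau=cz$, which is small for all $z\in[-1,1]$. So the fixed points with $y$ near $e$ correspond exactly to the zeros in $[-1,1]$ of
\begin{equation}\label{eq:f}
f(z)=\psi(z)-\beta z-b\,a^\top Y(c,cz)=z\,\theta_c(z),\qquad \theta_c(z)=\chi(z)-bc\,\kappa(c,cz).
\end{equation}
At such a point, the matrix $H$ of the new pattern is
\[
\begin{pmatrix}H_c&-ca\\-ca^\top&(c/b)(\psi'(z)-\beta)\end{pmatrix},\qquad H_c=H(y)+c\,DR(y).
\]
The block $H_c$ is close to $H(e)$, and $\partial_\tau Y=H_c^{-1}a$. Its Schur complement is thus $(c/b)f'(z)$. Hence simple zeros of $f$ give nondegenerate fixed points. For $e=\pm u$, such a point is stable exactly when $f'(z)>0$.

\noindent Step 3. Let $e=0$, and split $H(0)$ into blocks as in (a). The leading block of $H(0)^{-1}$ is $(H_{11}-H_{12}H_{22}^{-1}H_{21})^{-1}$, which is negative definite. So $\kappa(0,0)<0$, and $\theta_c>0$ on $[-1,1]$ for small $c>0$. The only zero of $f$ is the simple zero $z=0$. It gives the centroid, which is unstable.

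Let $e=\pm u$. Now $\kappa(0,0)>0$, so $\theta_c(0)<0$. By (\ref{eq:chi}), there is $\delta>0$ with $\chi''>0$ on $[-\delta,\delta]$. For small $c$, the function $\theta_c$ is strictly convex on this interval and positive for $\delta\le|z|\le1$. It therefore has exactly two zeros $z_-<0<z_+$. Moreover $f'(z_\pm)=z_\pm\theta_c'(z_\pm)>0$ and $f'(0)<0$. Each of $\pm u$ is replaced by two stable points and one unstable point. So $M_c$ is nondegenerate of type $(S+2,U+2)$.

\noindent Step 4. It remains to recover (a) and (b). Let $u^+$ be the stable point over $u$ with $z=z_+$. At the three points over $u$, the coordinate $y_1$ is positive, while $a^\top y=cz\kappa$ is respectively negative, zero and positive. No two of them have proportional $(y_1,y_2)$. The points over $-u$ are their negatives. For all other nonzero fixed points, $(y_1,y_2)$ stays away from the line $\mathbb R(u_1,u_2)$ as $c\to0$. So (b) holds for $u^+$ when $c$ is small.

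At the centroid, the leading $2\times2$ block of $H$ is still negative definite for small $c$. Since $a_i=0$ for $i>2$, the complementary block is the old one bordered by a zero row and column. Now fix $c$ and lower the last diagonal entry of $M_c$ by a small $\varepsilon>0$. The last diagonal entry of $H(0)$ becomes $b\varepsilon>0$, which gives (a). By persistence, nondegeneracy, the type and (b) are unchanged. \eop

\begin{lemma}\label{lem:graph}
For every nondegenerate pattern of type $(S,U)$, there is a graph as in Theorem \ref{thm:counts}(iii).
\end{lemma}

\pf Step 1. We first equalize the row sums. By persistence and scaling, we may assume that $M$ has integer entries. Replace index $i$ by $D_i$ copies, and put the entry $M_{ij}/(D_iD_j)$ between any copy of $i$ and any copy of $j$. The new pattern has all row sums $1$. Its map takes values in the subspace of vectors that are constant on the copies of each index, and there it agrees with $\Phi_M$. So the fixed points correspond, and their Jacobians gain only zero eigenvalues. After scaling again, we may assume that $M$ is an integer pattern with a common row sum $D$.

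\noindent Step 2. We join the groups by the polarity graphs of \cite{ers}. Take an odd prime $q>\max(D,\gamma^2)$ and sets $T_{ij}=T_{ji}\subseteq\mathbb F_q$ of size $M_{ij}$. The nodes of group $i$ are the tuples $(i,t_0,t_1,t_2)$ with $t_0,t_1,t_2\in\mathbb F_q$. Join $(i,t_0,t_1,t_2)$ and $(j,t_0',t_1',t_2')$ when
\[
t_0\ne t_0'\qquad\text{and}\qquad t_2+t_2'-t_1t_1'\in T_{ij}.
\]
This is a simple undirected graph, regular of degree $q(q-1)D$.

Let $B_\tau$ be the symmetric $0$--$1$ matrix on $\mathbb F_q^2$ of the relation $t_2+t_2'-t_1t_1'=\tau$, and let $J_k$ be the $k\times k$ all-ones matrix. Counting common neighbors gives
\[
B_\tau^2=qI+J_{q^2}-I_q\otimes J_q .
\]
So $B_\tau$ has norm at most $\sqrt q$ on vectors with zero sum. The $(i,j)$ block of $P$ is
\[
\frac1D\sum_{\tau\in T_{ij}}\frac{J_q-I}{q-1}\otimes\frac{B_\tau}{q},
\]
which has norm at most $q^{-1/2}M_{ij}/D$ on vectors with zero sum.

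Let $\mathcal C$ be the space of vectors that are constant on each group. Then $P$ acts as $M/D$ on $\mathcal C$. It preserves $\mathcal C^\perp$, and its norm there is at most $q^{-1/2}$ because $M/D$ is doubly stochastic. In particular, the eigenvalue $1$ of $P$ is simple and the graph is connected.

\noindent Step 3. Let $y$ be a fixed point of $\Phi$, and let $\bar y$ be its orthogonal projection onto $\mathcal C$. Since $\Phi(\bar y)\in\mathcal C$, (\ref{eq:phi}) gives
\[
\|y-\bar y\|\le\|\Phi(y)-\Phi(\bar y)\|\le\gamma q^{-1/2}\|y-\bar y\| .
\]
So $y\in\mathcal C$, and the fixed points are exactly those of $\Phi_M$. At each of them, $D\Phi$ acts as $D\Phi_M$ on $\mathcal C$ and preserves $\mathcal C^\perp$, where its norm is at most $\gamma q^{-1/2}<1$. Nondegeneracy and stability are therefore preserved. \eop

\subsection{Proof of Theorem \ref{thm:counts}}

Clearly (iii) implies (ii), and (ii) implies (i) by Theorem \ref{thm:majority}. Assume (i). The pattern $(1)$ is nondegenerate of type $(0,1)$, so Lemma \ref{lem:add} gives every type $(0,U)$ with $U$ odd. For $S>0$, start from
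\[
M=\begin{pmatrix}1-\delta&\delta\\ \delta&1-\delta\end{pmatrix},
\]
the pattern of the two-island network in \cite{dgl}. At $\delta=0$, the fixed points are the nine points of $\{-1,0,1\}^2$. All are nondegenerate, the four corners are the stable ones, and $H(0)=-bI$. By persistence, for small $\delta>0$ the pattern is splittable of type $(2,5)$, with $u$ near $(1,-1)$.

Apply Lemma \ref{lem:split} exactly $S/2-1$ times to reach type $(S,S+3)$. Then apply Lemma \ref{lem:add} exactly $(U-S-3)/2$ times. The result is a nondegenerate pattern of type $(S,U)$ and size $(U-1)/2$. In both cases Lemma \ref{lem:graph} gives (iii).

For the last claim, replace each index $i$ of this pattern by two nodes $i_+,i_-$ joined with weight $M_{ii}$. Join each of them to both $j_+$ and $j_-$ with weight $M_{ij}/2$ for $j\ne i$, omitting edges of weight zero. At an equilibrium, the strictly increasing function $s\mapsto D_i\psi(s)+M_{ii}s$ takes the same value at $y_{i_+}$ and $y_{i_-}$, so these opinions agree. The equilibria thus correspond to the fixed points of $\Phi_M$. The Perron vector of $D\Phi_M$ lifts to a positive eigenvector of $D\Phi$, so stability is preserved. This network has $U-1$ nodes. \eop

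\section{Directed and Undirected Graphs}\label{sec:order}

By Theorem \ref{thm:counts}, directed and undirected networks allow the same finite counts. We now show that they do not allow the same order among stable equilibria.

\subsection{Main Result}

\begin{theorem}\label{thm:order}
The following statements hold.
\begin{itemize}
\item[(i)] Under Assumption \ref{ass}, every finite ortholattice is isomorphic to $\cL$ for some directed network with unit weights.
\item[(ii)] There is a finite ortholattice that is not isomorphic to $\cL$ for any undirected network, whatever its size, weights, self-confidences and positive biases.
\end{itemize}
\end{theorem}

\subsection{Key Lemmas}

In this subsection the network is undirected and all $b_i<1$. The odd function $h_i(s)=s-\psi_i(s)$ is concave on $[0,1]$, positive on $(0,1)$, and zero at $0$ and $1$. Define
\[
W_i(s)=\int_{|s|}^1h_i(t)\,dt,\qquad Q(f,g)=\sum_{\text{edges }\{i,j\}}w_{ij}(f_i-f_j)(g_i-g_j),\qquad Q(f)=Q(f,f).
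\]
The energy $\cE(y)=\sum_id_iW_i(y_i)+Q(y)/2$ is even and nonnegative on $[-1,1]^n$, and vanishes only at $\pm\one$. Its derivative $\partial_i\cE(y)=d_i(\psi_i(y_i)-(Py)_i)$ has the sign of $y_i-\Phi_i(y)$. At a fixed point $u$,
\begin{equation}\label{eq:test}
Q(u,f)=\sum_id_ih_i(u_i)f_i\qquad\text{for all }f\in\mathbb R^n .
\end{equation}

\begin{lemma}\label{lem:min}
Let $a_1,\dots,a_k\in\cL$. Their meet $u$ in $\cL$ minimizes $\cE$ on $[u,z]$, where $z=\min_la_l$. In particular, $\cE(a_1\wedge a_2)\le\cE(a_1)+\cE(a_2)$.
\end{lemma}

\pf The map $\Phi$ sends $[u,z]$ into itself, and $\Phi(y)-y$ is a descent direction unless it vanishes. So a minimizer $y$ is a fixed point. If $y\ne u$, then $y$ is not a sink, and $u\ll y\ll z$ by (\ref{eq:strong}). Either its upper half-curve consists of subsolutions or its lower half-curve consists of supersolutions. The energy strictly decreases as we leave $y$ along that half, a contradiction. The last claim follows from
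\begin{equation}\label{eq:submod}
\cE(\min(y,\tilde y))+\cE(\max(y,\tilde y))\le\cE(y)+\cE(\tilde y),
\end{equation}
which holds for each node term and each edge term separately. \eop

The next estimate is modeled on the inequality for minimal cuts behind the monogamy of mutual information \cite{hhm}. Its constant does not depend on the network or the biases.

\begin{lemma}\label{lem:pack}
Let $a_1,\dots,a_k\in\cL$, and put $u_\sigma=\bigwedge_l\sigma_la_l$ for $\sigma\in\{\pm1\}^k$. Then
\[
\sum_\sigma\cE(u_\sigma)\le1312\sum_l\cE(a_l).
\]
\end{lemma}

\pf Fix $\sigma$. Put $u=u_\sigma$, $z=\min_l\sigma_la_l$, $Z=\{i:z_i>0\}$ and
\[
A=\sum_{i\in Z}d_iW_i(z_i)+\frac12\sum_{\text{edges meeting }Z}w_{ij}(z_i-z_j)^2 .
\]
The sets $Z$ for different $\sigma$ are disjoint, so an edge meets at most two of them. Each term of $A$ is at most the sum of the corresponding terms of the $\cE(a_l)$. Hence $\sum_\sigma A\le2\sum_l\cE(a_l)$, and it suffices to prove $\cE(u)\le656A$. We may assume that $u$ is interior. Let
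\[
m=\sum_{u_i>0}d_ih_i(u_i).
\]

\noindent Step 1. We show that $\cE(u)\le4m$. Taking $f=\one$ and then $f=u$ in (\ref{eq:test}) gives $\sum_id_i|h_i(u_i)|=2m$ and $Q(u)\le2m$. Since $r(u)\le1$, the Hessian of $\cE$ at $u$ is positive semidefinite. That is, $\sum_id_ih_i'(u_i)f_i^2\le Q(f)$ for all $f$. Take $f_i=1-|u_i|$, so that $Q(f)\le Q(u)$. Bounding $h_i$ by its tangent at $|u_i|$ gives
\[
W_i(u_i)\le|h_i(u_i)|f_i+\tfrac12h_i'(u_i)f_i^2 .
\]
Summing, we get $\cE(u)\le2m+Q(u)\le4m$.

\noindent Step 2. Let $\eta_i=\min(1,2\max(z_i,0))$ and $\mu_i=\max_{[0,1]}h_i$. Split $Z$ into $T=\{0<z_i<1/2\}$ and $B=\{z_i\ge1/2\}$. Concavity gives $h_i(s)\ge\mu_i(1-s)$ on $[1/2,1]$, so $W_i(z_i)\ge\mu_i/8$ on $T$. Thus
\begin{equation}\label{eq:cut}
\sum_{i\in T}d_i\mu_i\le8A,\qquad Q(\eta)\le8A .
\end{equation}
Put $g=\one-u$ and $v_i=u_i+\eta_ig_i$. Then $\min(v,z)\in[u,z]$, and $\max(v,z)=z$ outside $Z$. By Lemma \ref{lem:min} and (\ref{eq:submod}),
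\[
\cE(u)\le\cE(\min(v,z))\le\cE(v)+\cE(z)-\cE(\max(v,z))\le\cE(v)+A .
\]
Now use (\ref{eq:test}) and the identity
\[
(\eta_ig_i-\eta_jg_j)^2=g_ig_j(\eta_i-\eta_j)^2+(g_i-g_j)(\eta_i^2g_i-\eta_j^2g_j)
\]
to obtain
\[
\cE(v)-\cE(u)=\frac12\sum_{\text{edges}}w_{ij}g_ig_j(\eta_i-\eta_j)^2+\sum_{i\in Z}d_i\Big[W_i(v_i)-W_i(u_i)+\big(\eta_i-\tfrac12\eta_i^2\big)g_ih_i(u_i)\Big].
\]
The first term is at most $2Q(\eta)\le16A$. On $T$ the bracket is at most $2\mu_i$, so $T$ contributes at most $16A$. On $B$ the bracket is $-W_i(u_i)+\frac12g_ih_i(u_i)$. This is at most $0$ if $u_i\ge0$, by concavity, and at most $-\frac12|h_i(u_i)|$ if $u_i<0$. Therefore
\begin{equation}\label{eq:neg}
\sum_{i\in B,\ u_i<0}d_i|h_i(u_i)|\le66A .
\end{equation}

\noindent Step 3. Take $f=\eta$ in (\ref{eq:test}). Every node with $u_i>0$ lies in $Z$. By (\ref{eq:cut}), (\ref{eq:neg}) and the Cauchy--Schwarz inequality,
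\[
m-8A-66A\le Q(u,\eta)\le\sqrt{2m\cdot8A}\le\frac m2+8A .
\]
So $m\le164A$, and Step 1 gives $\cE(u)\le656A$. \eop

\subsection{Proofs of Statements}

\subsubsection{Proof of Theorem \ref{thm:order}(i)}

\noindent Step 1. Let $L$ be a finite ortholattice. Call a subset \emph{consistent} if it has no elements $s,t$, possibly equal, with $s\le t'$. A maximal consistent set contains exactly one of $a,a'$ for every $a$. Indeed, if neither could be added, it would have elements $s,t$ with $t\le a\le s'$. It follows that such a set is upward closed. If $a\not\le c$, then $\{a,c'\}$ is consistent. So recording membership in the $N$ maximal consistent sets gives an order embedding $\xi:L\to\{\pm1\}^N$ with $\xi(a')=-\xi(a)$. Define
\[
f(\sigma)=\begin{cases}\xi\big(\bigwedge\{a:\xi(a)\ge\sigma\}\big)&\text{if }\sigma_1=1,\\ \xi\big(\bigvee\{a:\xi(a)\le\sigma\}\big)&\text{if }\sigma_1=-1.\end{cases}
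\]
Both expressions preserve order, and the second is at most the first. Thus $f$ is order preserving and odd, and its fixed point set is $\xi(L)$.

\noindent Step 2. Every odd order-preserving Boolean function is a composition of three-input majority gates \cite{post}. Build a separate circuit for each coordinate of $f$. Using $\Maj(g,g,\sigma_j)=g$, arrange that every input is wired through to every output. Then identify input $j$ with output gate $j$. The resulting network of gates is strongly connected. Call a sign assignment to the gates \emph{steady} if each gate equals the majority of its inputs. The steady assignments, with their order and negation, form a copy of $L$.

Replace each wire by a directed path through $K\ge1$ new nodes, with unit weights. Let $\varphi^K$ denote the $K$-fold iterate, and put $\zeta_g=\varphi^K(y_g)$ for each gate $g$. The fixed points of $\Phi$ correspond, preserving order and negation, to those of
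\[
\Theta(\zeta)_g=\hat\varphi\Big(\frac13\sum_{\text{wires }g'\to g}\zeta_{g'}\Big),\qquad \hat\varphi(s)=\tanh\big(\gamma^{K+1}\artanh s\big).
\]
Indeed, $\Theta$ is conjugate to the action of $\Phi^{K+1}$ on the gate nodes. Restricting the Perron vector to these nodes shows that $\rho(D\Theta)=r^{K+1}$ at interior fixed points.

\noindent Step 3. By (\ref{eq:phi}), we can take $K$ so large that $\hat\varphi\ge2/3$ and $\hat\varphi'\le1/2$ on $[1/9,1]$, while $\hat\varphi'>3$ wherever $|\hat\varphi|<2/3$. If three numbers in $[-1,1]$ have modulus at least $2/3$, their mean has modulus at least $1/9$ and carries their majority sign.

At a fixed point, a gate with $|\zeta_g|<2/3$ therefore has an input with the same property. Following such inputs gives a cycle on which the entries of $D\Theta$ exceed $1$, so the point is unstable. At any other fixed point the signs form a steady assignment.

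Conversely, for a steady assignment $\sigma$, the map $\Theta$ is a contraction of the box $\{\zeta:2/3\le\sigma_g\zeta_g\le1\text{ for all }g\}$, with constant $1/2$ in the maximum norm. The box contains exactly one fixed point $\lim_t\Theta^t(\sigma)$, and it corresponds to a sink. This limit is odd and order preserving in $\sigma$, and so is its inverse, the sign map. Hence $\cL\cong L$. \eop

\subsubsection{Proof of Theorem \ref{thm:order}(ii)}

Let $X$ be the set of pairs $(p,\sigma)$, where $p$ is a vertex of the complete bipartite graph $K_{16,16}$ and $\sigma$ assigns a sign to each edge at $p$. Write $(p,\sigma)\perp(q,\tau)$ if some edge $e$ incident with both $p$ and $q$ has $\sigma_e\ne\tau_e$. The case $p=q$ is allowed. This relation is symmetric and irreflexive. The sets
\[
Y^\perp=\{x\in X:x\perp y\text{ for all }y\in Y\},\qquad Y\subseteq X,
\]
therefore form an ortholattice $L_*$, with intersection as the meet and $\perp$ as the involution \cite{birkhoff}.

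Let $X_e^\pm=\{(p,\sigma):p\in e,\ \sigma_e=\pm1\}$. Since $K_{16,16}$ has no triangles,
\begin{equation}\label{eq:perp}
\{(p,\sigma)\}^\perp\cap\{(q,\tau)\}^\perp=X_e^\mp\qquad\text{whenever }e=\{p,q\}\text{ and }\sigma_e=\tau_e=\pm1 .
\end{equation}
So $X_e^+$ and $X_e^-$ belong to $L_*$, and the involution exchanges them. Each singleton $\{(p,\sigma)\}=\bigcap_{e\ni p}X_e^{\sigma_e}$ belongs to $L_*$ as well.

Suppose that $L_*\cong\cL$ for an undirected network. By Lemma \ref{lem:basic}, all $b_i<1$. Let $a_e$ and $u_{p,\sigma}$ be the images of $X_e^+$ and $\{(p,\sigma)\}$. Then $u_{p,\sigma}=\bigwedge_{e\ni p}\sigma_ea_e$. Also $\cE(a_e)>0$, because $a_e\ne\pm\one$. By (\ref{eq:perp}) and Lemma \ref{lem:min},
\[
\cE(a_e)\le\cE(u_{p,\sigma})+\cE(u_{q,\tau})\qquad\text{whenever }e=\{p,q\}\text{ and }\sigma_e=\tau_e .
\]
Average this over all such pairs $(\sigma,\tau)$, sum over $e$, and apply Lemma \ref{lem:pack} at each vertex $p$. We get
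\[
\sum_e\cE(a_e)\le\frac{16}{2^{16}}\sum_p\sum_\sigma\cE(u_{p,\sigma})\le\frac{16\cdot1312\cdot2}{2^{16}}\sum_e\cE(a_e)=\frac{41}{64}\sum_e\cE(a_e),
\]
which is a contradiction. \eop

\section{Conclusions}\label{sec:conclusions}

On every strongly connected network with positive biases, the unstable interior equilibria outnumber the stable ones. The margin is at least three once a stable interior equilibrium exists. For every common bias in $(0,1)$, unweighted regular graphs attain this margin with any positive even number of stable interior equilibria, so one half is the best possible proportion in the conjecture of \cite{chen}. Symmetric influence places no further restriction on the finite counts, but it does restrict how the stable equilibria are ordered. Two questions remain open: how small an unweighted graph with $U=S+3$ can be for a given $S$, and exactly which ortholattices arise on undirected networks.

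\end{document}
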